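# Class geometry fixes the learning exponent and the critical width of deep Bayesian erf networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide Bayesian network is a Gaussian process, the NNGP. We determine how fast this process learns a classification task, and how wide a finite network must be to follow it. We treat bias-free erf networks of any fixed depth and input dimension, with standard Gaussian priors and a Gaussian likelihood of fixed variance. The labels are binary and noiseless. The classes fill full-dimensional Lipschitz regions of the sphere, which stay separated under the sign symmetry of the network. Both answers are governed by one number $\theta\in(0,1)$, the height of the lowest pass between the classes in a potential on the complexified sphere. With $D$ samples, the squared test error of the NNGP is $D^{-\theta+o(1)}$. If $\nu>2-\theta$, a network of width $D^\nu$ makes the same prediction up to a vanishing fraction of this error. If $\nu<2-\theta$, its error is smaller by a power of $D$. We also obtain the exact exponent of the free energy for every $\nu>0$. The critical width is thus superlinear in the sample size, however small the variability within the classes. As the depth grows, $\theta$ tends to one exactly when the weight variance is supercritical.

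## I. Introduction

The correspondence between wide neural networks and Gaussian processes [1–3] underlies much of the theory of Bayesian deep learning. Its use raises two questions. How does the structure of the data set the rate at which the error falls? And for a given amount of data, how wide is wide enough?

The first question is usually approached through the kernel spectrum. Learning curves can be computed from the eigenvalues and the coefficients of the target [4, 5], and power laws for these quantities give power laws for the error [6–8]. The spectral exponents are inputs to such theories. Lindner, Dahmen, Krämer and Helias [9] instead start from the data. For two classes and deep erf networks, they expand the mean prediction around a kernel matrix that is constant on each pair of classes. At first order, variability within the classes leaves an offset that persists for infinitely many samples, and the best weight variance is slightly supercritical. They leave open the treatment of variability beyond perturbation theory, and its interplay with finite width.

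For the second question, convergence of the posterior on a fixed training set is known [10], with rates [11, 12] and a large-deviation description [13]. For growing training sets, kernel renormalization theories take the ratio of sample size to width as their control parameter [14–16]. Rubin, Davidovich and Ringel [17] give heuristic scaling arguments for when a small group of neurons specializes.

Here we answer both questions for erf networks on separated classes in fixed dimension, without expanding in the variability or in the inverse width. Section II defines the model and the data. Section III states the theorems, and Section IV discusses their scope. All proofs are in the appendices.

## II. Setup

### A. Networks, Gaussian processes and the posterior

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$. A network with $L\ge1$ hidden layers of width $N$ is given by

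$$\psi^0(x)=\sigma_0x,\qquad \psi^l_j(x)=\frac{\sigma_l}{\sqrt N}\,\mathrm{erf}\big(\xi^l_j\cdot\psi^{l-1}(x)\big),\qquad f(x)=a\cdot\psi^L(x).$$

Under the prior, all entries of the hidden weights $\xi$ and of the readout $a$ are independent standard Gaussians. The gains $\sigma_0,\dots,\sigma_L>0$ are fixed. This is the architecture of [9].

At $N=\infty$, the output is a centered Gaussian process with covariance $k(x\cdot x')$, where $k=k_L$ and [2]

$$k_0(u)=\sigma_0^2u,\qquad k_l(u)=\frac{2\sigma_l^2}{\pi}\arcsin\frac{2k_{l-1}(u)}{1+2k_{l-1}(1)}.\tag{1}$$

We write $\mathcal H$ for its reproducing kernel Hilbert space.

The data are i.i.d. pairs $(x,y)$ with $y=\pm1$. Every network is odd, so $(f(x)-y)^2=(f(yx)-1)^2$. Only the law $\mu$ of $yx$ matters, and we may take all labels to be $1$ and the inputs to have law $\mu$.

Let $\mu_D$ be the empirical measure of $D$ training inputs. Write $\|\cdot\|_\mu$ and $\|\cdot\|_D$ for the norms of $L^2(\mu)$ and $L^2(\mu_D)$. Fix $\sigma_{\rm reg}>0$ and put $\beta=D/\sigma_{\rm reg}^2$. For $N\le\infty$, with prior $P_N$, the posterior is

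$$\Pi_N(df)=\exp\Big(F_N-\frac\beta2\|f-1\|_D^2\Big)P_N(df).$$

The normalization defines the free energy $F_N$. It is the negative log evidence minus the constant $\frac D2\log(2\pi\sigma_{\rm reg}^2)$. The posterior mean is $\bar f_N$, and its test error is $\mathcal E_N=\|\bar f_N-1\|_\mu^2$.

### B. Our contribution

We give a geometric formula for the exponent of $\mathcal E_\infty$. We then show that the same number fixes the exponent of $F_N$ at every polynomial width, and the width at which $\bar f_N$ departs from $\bar f_\infty$. To our knowledge these statements are new even for one hidden layer.

Several tools are borrowed.

- Extremal functions are the classical means of describing holomorphic approximation [18, 19]. Critical levels of Green functions govern polynomial approximation on disconnected planar sets [20], and related power laws occur in analytic continuation [21].
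- The layerwise Gaussian coupling follows Basteri and Trevisan [11].
- Deducing posterior concentration from prior mass is standard in Bayesian nonparametrics [22].
- The balance between the number of specialized neurons and the size of their readout weights appears heuristically in [17].

### C. Definition of the data model

Let $A$ be the support of $\mu$. It consists of the positive class together with the reflection of the negative class. All results make two assumptions.

1. **Separation.** $A\cap(-A)=\emptyset$.
2. **Variability.** $A$ is a finite union of closures of Lipschitz domains in $\mathbb S$, and $\mu$ has a density bounded below on $A$.

For inputs supported in an open hemisphere, such as images with nonnegative pixels, the first assumption says only that the class supports are disjoint. The classes need not be small, connected or linearly separable.

## III. Results

Limits are taken as $D\to\infty$ with $d$, $L$, the gains, $\sigma_{\rm reg}$ and $\mu$ fixed. We write $X\doteq D^b$ if $\log X/\log D\to b$ in probability over the training set.

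### A. Potential-theoretic description of the learning curve

Let $R\in(1,\infty)$ be the radius of convergence of the power series of $k$, and define $\tau>0$ by $\cosh2\tau=R$. The architecture enters the exponents only through $\tau$.

Each point of the complex sphere $Q=\{z\in\mathbb C^d:\sum_iz_i^2=1\}$ can be written as $z=x\cosh r+iv\sinh r$, with $x,v$ real and orthonormal and $r=r(z)\ge0$. Then $|z|^2=\cosh 2r$. Define the tubes $\Omega_t=\{z\in Q:r(z)<t\}$.

A function is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on every holomorphic disc. The relative extremal function of the data is

$$\omega(z)=\sup\{u(z):\ u\text{ psh on }\Omega_\tau,\ u\le1,\ u\le0\text{ on }A\cup(-A)\}.\tag{2}$$

For $d=2$ it is the potential of a capacitor with the data grounded and the wall of the tube held at potential one. The lowest pass between the classes has height

$$\theta=\inf_{\Gamma}\ \max_{z\in\Gamma}\ \omega(z),\tag{3}$$

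where $\Gamma$ runs over the paths in $\Omega_\tau$ from $A$ to $-A$.

**Theorem 1 (infinite width).** *Under the assumptions of Section II, $0<\theta<1$ and*

$$F_\infty\doteq D^{1-\theta},\qquad \mathcal E_\infty\doteq D^{-\theta}.$$

*The mean prediction, averaged over training sets and test points, satisfies*

$$1-\langle y_*\bar f_\infty(x_*)\rangle=D^{-\theta+o(1)}.$$

The reason for the pass is as follows. A function that fits the labels to accuracy $\epsilon$ has a derivative of size about $\epsilon$ on both classes. If its squared norm in $\mathcal H$ is $m$, its derivative at $z$ is at most about $\epsilon^{1-\omega(z)}m^{\omega(z)/2}$. The function must nevertheless change from $1$ to $-1$ along every path, which forces $\epsilon^2\gtrsim m^{-\theta/(1-\theta)}$. We show that this bound is attained. Minimizing $m+D\epsilon^2$ then gives $m\approx D^{1-\theta}$.

### B. The critical width

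**Theorem 2 (finite width).** *Under the assumptions of Section II, let $N=D^{\nu+o(1)}$ with $0<\nu<\infty$, and put*

$$\gamma=(1-\theta)\min\Big\{1,\frac{\nu}{2-\theta}\Big\}.$$

*(a) $F_N\doteq D^\gamma$.*

*(b) For every $\delta>0$, $\mathcal E_N\le D^{\gamma-1+\delta}$ with probability tending to one.*

*(c) If $\nu>2-\theta$, there is $c>0$ such that $\|\bar f_N-\bar f_\infty\|_\mu^2\le D^{-\theta-c}$ with probability tending to one.*

*(d) If the hidden weights are frozen at a draw from the prior and only the readout is inferred, the conclusion of (c) holds for every $\nu>1$.*

When $\nu<2-\theta$ we have $\gamma-1<-\theta$. Theorems 1 and 2 therefore give a sharp transition. In probability,

$$\frac{\|\bar f_N-\bar f_\infty\|_\mu^2}{\mathcal E_\infty}\longrightarrow\begin{cases}0,&\nu>2-\theta,\\[2pt]1,&\nu<2-\theta.\end{cases}$$

Below the threshold, the finite network removes all but a vanishing fraction of the error of the Gaussian process. At proportional width its error is at most $D^{-1/(2-\theta)+o(1)}$, which is better than $D^{-1/2}$ however small $\theta$ is. For $1<\nu<2-\theta$, part (d) shows that the improvement is due to adaptation of the hidden weights.

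The threshold comes from a division of labor. Most neurons imitate the Gaussian process and fit the labels to accuracy $\epsilon$, at a cost $m$ in log prior probability. About $m$ further neurons become steep and cancel the residual, at a cost of about $m+N\epsilon^2/m$. Balancing the two terms gives $\epsilon=m/\sqrt N$, and hence $m=N^{(1-\theta)/(2-\theta)}$. This beats the Gaussian process cost $D^{1-\theta}$ exactly when $N\ll D^{2-\theta}$.

No other use of the layers has a better exponent. Outside an event of prior probability $2e^{-m}$, the network is within $Cm/\sqrt N$ of an exact sample of the Gaussian process (Lemma 5).

### C. Applications to the class gap, variability and depth

**Theorem 3.** *Under the assumptions of Section II, the exponent has the following properties.*

*(a) If $\Delta$ is the geodesic distance between $A$ and $-A$, then in every dimension*

$$\theta\ge\frac2\pi\arcsin\Big(\tanh\frac{\pi\Delta}{4\tau}\Big).$$

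*(b) If $A$ lies in a cap of radius $\alpha\le\frac12$ and contains a cap of radius $\alpha^2$, then*

$$\frac{c}{\log(1/\alpha)}\le1-\theta\le\frac{C}{\log(1/\alpha)},$$

*with $c,C>0$ depending only on $\tau$. If $A$ is a cap whose radius tends to $\pi/2$, then $\theta\to0$.*

*(c) Fix $A$ and $\sigma_0$, let $\sigma_1=\dots=\sigma_{L-1}=\sigma_w$, and write $\theta_L$ for the exponent at depth $L$. If $\sigma_w^2\le\pi/4$, then $\sup_L\theta_L<1$. If $\sigma_w^2>\pi/4$, then $1-\theta_L\le\exp(-e^{cL})$ for some $c>0$ and all large $L$.*

Since $\mathrm{erf}'(0)^2=4/\pi$, the value $\pi/4$ is the critical weight variance of signal propagation [23].

If each class is a single point and the two are antipodal, the deficit of the mean prediction is $\sigma_{\rm reg}^2/(\sigma_{\rm reg}^2+Dk(1))$, which has exponent one. By (b), variability of size $\alpha$ lowers this exponent by an amount larger than any power of $\alpha$. Part (b) also shows that the exponent $2-\theta$ of the critical width comes arbitrarily close to both $1$ and $2$.

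## IV. Discussion

For the data considered here, variability limits the rate of learning, and the error still tends to zero. The first-order offset of [9] therefore cannot persist to infinite sample size on such data, although it may describe a plateau at intermediate sizes. Theorem 3(c) gives an asymptotic counterpart of the supercritical advantage observed there: only supercritical networks reach the exponent one as their depth grows.

Variability also decides when the infinite-width description applies. The condition $D/N\to0$ is not sufficient. At the level of exponents, the criterion is $N\gg DF_\infty$. Nor is it sufficient that the hidden representation stays close to its infinite-width limit. By Lemma 5 and the bound on $F_N$, the Bures distance between the two tends to zero under the posterior for every $\nu>0$, including those for which the error exponent changes.

The results have several limitations.

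- Below the threshold we determine the exponent of the free energy, but we prove only an upper bound on the test error.
- The construction with steep neurons attains the free-energy exponent. We do not prove that typical posterior samples have this form.
- The estimates are not uniform in $d$ or $L$. They make no statement about limits in which the input dimension grows with $D$, and in Theorem 3(c) the limit $D\to\infty$ is taken first.
- Overlapping classes, other activations, and finite supports such as the binary patterns of [9] are not covered.

## Appendices

Constants $c,C>0$ may depend on all fixed parameters, but not on $D$, $N$ or the training set. The symbol $\Lambda$ denotes a power $(\log D)^C$, whose exponent may change from line to line. We write $\|\cdot\|_A$ and $\|\cdot\|_\infty$ for the supremum norms on $A$ and $\mathbb S$, and $\|\cdot\|_2$ for the $L^2$ norm under the uniform probability measure on $\mathbb S$.

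We use three standard Gaussian facts, for $m\ge1$.

- **(G1)** A centered Gaussian vector $X$ in a Hilbert space satisfies $|X|^2\le9m\,\mathbb E|X|^2$ with probability at least $1-e^{-m}$.
- **(G2)** For a standard Gaussian vector $\xi$ and a symmetric set $\mathcal S$, $P(\xi\in v+\mathcal S)\ge e^{-|v|^2/2}P(\xi\in\mathcal S)$.
- **(G3)** If $P(\xi\in\mathcal A)\ge\frac12$, then $\xi$ is within $2\sqrt m$ of a point of $\mathcal A$ with probability at least $1-e^{-m}$.

### A. The extremal function and the kernel space

For $E=A$ or $E=A\cup(-A)$, let $\omega_{E,t}$ be the envelope (2) for the set $E$ and the tube $\Omega_t$. We call the functions in that supremum admissible. Let $\theta(t)$ be the pass height (3) in $\Omega_t$.

Suppose $g$ is holomorphic with $|g|\le M$ on $\Omega_t$ and $|g|\le\epsilon\le M$ on $E$. Since $\log|g|$ is psh,

$$|g|\le\epsilon^{1-\omega_{E,t}}M^{\omega_{E,t}}.\tag{A1}$$

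**Lemma 1.** *The function $\omega=\omega_{E,t}$ is continuous and psh. It satisfies $r/t\le\omega<1$ and $\omega(z)\le C\,\mathrm{dist}(z,E)^{1/2}$. Moreover $\theta(t)<1$, and for $t'<t$,*

$$(t'/t)\,\theta(t')\le\theta(t)\le\theta(t').$$

*In particular, $\theta(t)$ is continuous in $t$.*

*Proof.* We have $r(z)=\max_{x\in\mathbb S}|\mathrm{Im}\arccos(z\cdot x)|$, and $|\mathrm{Im}\arccos|$ is the Green function of $[-1,1]$. So $r$ is psh and $r/t$ is admissible.

Lipschitz domains satisfy a uniform interior cone condition. Hence there is a real-analytic chart $\Psi$ such that every point of $E$ is the corner $O\Psi(0)$ of a rotated cube $O\Psi([0,1]^{d-1})\subset E$. Extend $\Psi$ biholomorphically to $V^{d-1}$, where $V$ is an ellipse around $[0,1]$ thin enough that the image lies in $\Omega_t$.

Let $h$ be harmonic on $V\setminus[0,1]$, with value $0$ on the segment and $1$ on $\partial V$. Then $h(\zeta)\le C|\zeta|^{1/2}$. The maximum principle, applied in one variable at a time, gives

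$$u(O\Psi(\zeta))\le1-\prod_i(1-h(\zeta_i))$$

for every admissible $u$. The upper semicontinuous regularization of $\omega$ is therefore at most $C\,\mathrm{dist}(\cdot,E)^{1/2}$. It is thus admissible and equals $\omega$. The maximum principle gives $\omega<1$, and any path in $\mathbb S$ then gives $\theta(t)<1$.

Extend $\omega$ by $r/t$ outside $\Omega_t$. The extension is psh on $Q$. For continuity we use Walsh's translation argument [24]. Given $\delta>0$, if $O\in SO(d,\mathbb C)$ is near the identity, then $\omega\circ O-\delta$ is admissible, so $\omega\circ O\le\omega+\delta$ on $\Omega_t$. The group acts transitively on $Q$, and continuity follows.

Finally, $\omega_{E,t}\le\omega_{E,t'}$ on $\Omega_{t'}$, and the extension of $(t'/t)\omega_{E,t'}$ is admissible on $\Omega_t$. On a path that leaves $\Omega_{t'}$, the extension of $\omega_{E,t'}$ reaches $1$. This proves the last inequalities. ∎

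**Lemma 2.** *Let $g$ be holomorphic with $|g|\le M$ on $\Omega_t$. Let $\|g\|_A\le\epsilon\le M$ with $\epsilon>0$, and put $\ell=\log(3M/\epsilon)$. Then $|\nabla g|\le C\epsilon\ell^2$ within distance $c\ell^{-2}$ of $A$. If $\epsilon=\|g\|_A$, then*

$$\mu\{|g|\ge\epsilon/2\}\ge c\,\ell^{-2(d-1)}.$$

*Proof.* By (A1) and Lemma 1, $|g|\le C\epsilon$ within distance $2c\ell^{-2}$ of $A$ in $Q$. Cauchy's estimate gives the gradient bound. If $\epsilon=\|g\|_A$, it follows that $|g|\ge\epsilon/2$ on a ball of radius $c'\ell^{-2}$ around a maximizer in $A$. The cone condition and the lower bound on the density give the mass of this ball. ∎

**Lemma 3.** *(a) Let $t<\tau$. Every $g\in\mathcal H$ is odd and extends holomorphically to $\Omega_t$, with $|g|\le C\|g\|_{\mathcal H}$ there. A sample of the NNGP is likewise odd and holomorphic, and is bounded by $C\sqrt m$ on $\Omega_t$ with probability at least $1-e^{-m}$.*

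*(b) Let $t>\tau$. Every odd holomorphic $g\in L^2(\Omega_t)$ that is real on $\mathbb S$ belongs to $\mathcal H$, and $\|g\|_{\mathcal H}\le C\|g\|_{L^2(\Omega_t)}$.*

*Proof.* By (1), $k(u)=\sum_{n\text{ odd}}b_nu^n$ with $b_n>0$. The feature map $\Phi(z)=(\sqrt{b_n}\,z^{\otimes n})_n$ is holomorphic on $\Omega_\tau$, and $|\Phi(z)|^2=k(|z|^2)$. This proves (a) for $\mathcal H$. For samples, apply (G1) in $L^2$ of a slightly larger tube and use the mean value inequality.

For (b), we first show by induction on depth that $b_n^{1/n}\to1/R$ along odd $n$. Let $R_l$ be the radius of convergence of $k_l$, with $R_0=\infty$. Write $k_l=c\arcsin(k_{l-1}/b)$ with $b=k_{l-1}(1)+\frac12$, and put

$$R'=\sup\{u<R_{l-1}:k_{l-1}(u)<b\}>1.\tag{A2}$$

The series of $k_l$ converges for $|u|<R'$. There are two cases.

- If $R'=R_{l-1}$, the coefficients of $k_l$ dominate a constant multiple of those of $k_{l-1}$.
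- Otherwise $k_{l-1}(R'u)/b$ is the generating function of a probability law on the positive odd integers, with finite mean and positive mass at $1$. Let $p_n$ be the probability that a walk with these steps visits $n$. By the renewal theorem, $p_n$ has a positive limit. The coefficient of arcsine in odd degree $j$ is at least $cj^{-3/2}$, so the coefficient of $k_l$ in odd degree $n$ is at least $cn^{-3/2}p_nR'^{-n}$.

In both cases $R_l=R'$ and the claim holds. The first layer falls under the second case.

The tube $\Omega_t$ is a closed submanifold of the ball $|z|^2<\cosh2t$. By Cartan's theorem B, $g$ extends holomorphically to that ball. After symmetrizing, the extension is $\sum_{n\text{ odd}}\langle T_n,z^{\otimes n}\rangle$ with real symmetric tensors $T_n$.

The squared norm $|T_n|^2$ equals $\binom{n+d-1}{d-1}$ times the mean square of the $n$th term on the unit sphere of $\mathbb C^d$. Cauchy's estimate gives $|T_n|^2\le C\tilde R^{-n}$ for some $\tilde R>R$. Thus $\sum|T_n|^2/b_n<\infty$, and $g\in\mathcal H$. Point evaluations are continuous in both spaces, so the closed graph theorem gives the norm bound. ∎

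### B. The cost of separating the classes

We use the Hörmander–Demailly estimate [25] in the following form. Let $X$ be a Stein manifold of dimension $n$ with a Kähler form, and let $\varphi$ be a psh weight such that $i\partial\bar\partial\varphi$ dominates that form. Then every $\bar\partial$-closed $(n,1)$-form $\eta$ of finite weighted norm equals $\bar\partial v$ for some $v$ with $\int|v|^2e^{-\varphi}\le\int|\eta|^2e^{-\varphi}$.

The tube $\Omega_t$ is Stein and relatively compact in $Q$, and $Q$ carries a nowhere vanishing holomorphic top form. Adding $|z|^2$ to the weight, we may therefore apply the estimate to functions and $(0,1)$-forms on $\Omega_t$, with any psh weight and a constant independent of that weight.

**Proposition 4.** *(a) For $\theta<s<1$ there is $t<\tau$ such that, for all $m\ge1$, every odd holomorphic $g$ with $|g|\le\sqrt m$ on $\Omega_t$ satisfies*

$$\|g-1\|_A^2\ge c\,m^{-s/(1-s)}.$$

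*(b) For $0<s<\theta$ there is a neighborhood $U$ of $A$ in $\mathbb S$, disjoint from $-A$, such that for all $m\ge1$ some $g\in\mathcal H$ satisfies*

$$\|g\|_{\mathcal H}^2\le Cm,\qquad\sup_U|g-1|^2\le C\,m^{-s/(1-s)}.$$

*Proof.* Put $E=A\cup(-A)$.

(a) By Lemma 1, choose $t'<t<\tau$ and $s'$ with $\theta(t')<s'<s$. Fix a piecewise smooth path from $A$ to $-A$ on which $\omega_{E,t'}<s'$. Define $\delta>0$ by $(1-\delta)(1-s')=1-s$. Put $M=\sqrt m$, and suppose that $\|g-1\|_A\le\epsilon$ with $0<\epsilon\le\frac12$.

The fields $X=z_i\partial_j-z_j\partial_i$ span the tangent spaces of $Q$. Each $Xg$ is holomorphic, odd, and bounded by $CM$ on $\Omega_{t'}$. Lemma 2, applied to $g-1$, gives $|Xg|\le C\epsilon^{1-\delta}M^\delta$ on $A$, and hence on $E$. By (A1), $|Xg|\le C\epsilon^{1-s}M^s$ on the path. Integrating along it gives

$$1\le2-2\epsilon\le C\epsilon^{1-s}M^s,$$

which proves (a).

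(b) Choose $t>\tau$ and $s<s_1<s_2<\theta(t)$, and write $\omega=\omega_{E,t}$. Let $V$ be the union of the components of $\{\omega<s_2\}$ that meet $A$. Since $\omega$ is even and $s_2<\theta(t)$, the sets $V$ and $-V$ are disjoint. The set $V\cap\{\omega\le s_1\}$ is compact. Take $\chi\in C_c^\infty(V)$ equal to $1$ near it. Then $\bar\partial\chi$ is supported in $\{\omega>s_1\}$.

For $\lambda\ge0$, solve $\bar\partial v=\bar\partial\chi$ with

$$\int_{\Omega_t}|v|^2e^{-2\lambda\omega}\le Ce^{-2\lambda s_1}.$$

The function $G=\chi-v$ is holomorphic, and $\|G\|_{L^2(\Omega_t)}\le Ce^{(1-s)\lambda}$. On the neighborhood $\{\omega<s_1-s\}$ of $E$, the function $v$ is holomorphic with $L^2$ norm at most $Ce^{-s\lambda}$. So $|v|\le Ce^{-s\lambda}$ on a fixed smaller neighborhood.

Let $g_0(z)=G(z)-G(-z)$ and $g(z)=\frac12\big(g_0(z)+\overline{g_0(\bar z)}\big)$. Apply Lemma 3(b) and set $e^{2(1-s)\lambda}=m$. ∎

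### C. Coupling a finite network to its Gaussian process

In Appendices C and D, $N=D^{\nu+o(1)}$ with $0<\nu<\infty$, and $D$ is large.

For a probability measure $\rho$ on $\mathbb S$ and two bounded feature maps, put

$$\mathsf B_\rho(\psi,\Phi)=\min_{I,I'}\|I\psi-I'\Phi\|_{L^2(\rho)},$$

where $I,I'$ are linear isometries into a common Hilbert space. This is the Bures–Wasserstein distance between the associated covariance operators $\Sigma,\Sigma'$ on $L^2(\rho)$. It obeys the triangle inequality and is at most $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm HS}$ [26].

An isonormal process on the common space couples the two Gaussian processes. Their difference is then Gaussian, with mean squared norm $\mathsf B_\rho^2$. Also, if $g=\langle u,\Phi\rangle$, then $v=I^*I'u$ satisfies

$$|v|\le|u|,\qquad\|v\cdot\psi-g\|_\rho\le|u|\,\mathsf B_\rho(\psi,\Phi).\tag{C1}$$

Let $\Phi^l$ be a feature map of $k_l$.

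**Lemma 5.** *The following hold, with constants independent of $\rho$.*

*(a) $\mathbb E\,\mathsf B_\rho(\psi^l,\Phi^l)^2\le\Lambda/N$ for $l\le L$.*

*(b) Let $\mathcal A$ be a set of hidden weights of prior probability at least $\frac34$, and let $1\le m\le N$. With probability at least $1-e^{-m}$, the map $\psi^L$ is $C$-Lipschitz and is uniformly within $C\sqrt{m/N}$ of a feature map with weights in $\mathcal A$.*

*(c) For $\Lambda\le m\le N$, $\mathsf B_\rho(\psi^L,\Phi^L)\le C\sqrt{m/N}$ with probability at least $1-e^{-m}$. There is a coupling of the network $f$ and an NNGP sample $g$ such that*

$$P\big(\|f-g\|_\rho>Cm/\sqrt N\big)\le2e^{-m}.$$

*Proof.* (a) The distance vanishes at $l=0$. Given layer $l-1$, couple each preactivation $\xi_j^l\cdot\psi^{l-1}$, independently over $j$, to a Gaussian process $h_j'$ with kernel $k_{l-1}$. The $h_j'$ are i.i.d. Put $\psi'=\sigma_lN^{-1/2}(\mathrm{erf}\,h_j')_j$. Since erf is Lipschitz,

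$$\mathbb E\|\psi^l-\psi'\|_\rho^2\le C\,\mathbb E\,\mathsf B_\rho(\psi^{l-1},\Phi^{l-1})^2.$$

The covariance operator $\Sigma'$ of $\psi'$ is the average of $N$ i.i.d. operators $X\otimes X$ with $\|X\|_\rho\le\sigma_l$. Its mean is the covariance operator $\Sigma$ of $\Phi^l$. For a unit eigenvector $e$ of $\Sigma$ with eigenvalue $\lambda$, the spectral theorem gives

$$\|(\Sigma'^{1/2}-\sqrt\lambda)e\|^2\le\min\big\{\lambda^{-1}\|(\Sigma'-\lambda)e\|^2,\ \langle e,\Sigma'e\rangle+\lambda\big\}.$$

The expectation of the right side is at most $\min\{\sigma_l^2/N,2\lambda\}$.

Truncating the series of $k_l$ at degree $C\log N$ writes $\Sigma$ as an operator of rank at most $\Lambda$ plus a positive operator of trace at most $1/N$. Summing over eigenvectors gives $\mathbb E\|\Sigma'^{1/2}-\Sigma^{1/2}\|_{\rm HS}^2\le\Lambda/N$. The triangle inequality completes the induction.

(b) Remove from $\mathcal A$ all weights for which some layer matrix has operator norm above $3\sqrt N$. The remaining set has probability at least $\frac12$. For $\xi'$ in this set and arbitrary $\xi$, at every input,

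$$|\psi^l_\xi-\psi^l_{\xi'}|\le C|\psi^{l-1}_\xi-\psi^{l-1}_{\xi'}|+C|\xi^l-\xi'^l|/\sqrt N.$$

Here we used $|\psi_\xi^{l-1}|\le\sigma_{l-1}$. Now apply (G3). On the resulting event, all layer matrices of $\xi$ have norm at most $5\sqrt N$, which gives the Lipschitz bound.

(c) By (a) and Markov's inequality, we may apply (b) to $\mathcal A=\{\mathsf B_\rho^2\le\Lambda/N\}$. Given the hidden weights, couple $a\cdot\psi^L$ to $g$ and apply (G1) to the difference. ∎

Call a scalar or vector-valued function on $\mathbb S$ *tame* if it extends holomorphically to $\Omega_{1/\Lambda}$ with norm at most $N^C$. Call a feature map *regular* if the same holds with the bound $C$.

**Lemma 6.** *For every fixed $K$, a tame function $g$ is uniformly within $N^{-K}$ of its projection onto the spherical polynomials of degree at most $\Lambda$. In particular, $\|g\|_\infty\le\Lambda\|g\|_2+N^{-K}$.*

*Proof.* Suppose $|g|\le M$ on $\Omega_t$. Average $g(x\cos\zeta+v\sin\zeta)$ over unit vectors $v\perp x$. The result is even, periodic and holomorphic for $|\mathrm{Im}\,\zeta|<t$. Its coefficient of $\cos j\zeta$ therefore has norm at most $2Me^{-jt}$.

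The zonal harmonic of degree $n$ is orthogonal to the terms with $j<n$. So the degree-$n$ component of $g$ at $x$ is at most $Cn^{d-2}Me^{-nt}/(1-e^{-t})$. Sum over $n>\Lambda$. The last claim follows because the polynomial space has dimension at most $\Lambda$. ∎

**Lemma 7.** *(a) If $h$ is real on $\mathbb S$, and holomorphic and bounded by $\Lambda$ on $\Omega_{1/\Lambda}$, then $|\mathrm{erf}\,h|\le3$ on a smaller tube of the same form. With probability tending to one, all $\psi^l$ are regular.*

*(b) Let $\psi$ be regular with values in $\mathbb R^n$, $n\le N$. Let $\xi$ be standard Gaussian, $v\in\mathbb R^n$, and $K$ fixed. With probability at least $\exp(-|v|^2/2-\Lambda)$, the function $(\xi-v)\cdot\psi$ is bounded by $N^{-K}$ on $\mathbb S$ and by $\Lambda$ on $\Omega_{1/\Lambda}$.*

*Proof.* (a) Cauchy's estimate gives $|\mathrm{Im}\,h|\le1$ on a smaller tube, and $|\mathrm{erf}\,\zeta|\le3$ for $|\mathrm{Im}\,\zeta|\le1$. Suppose $\psi^{l-1}$ is regular. Then (G1), a union bound and the mean value inequality bound all $N$ preactivations by $\Lambda$ on a smaller tube, with probability tending to one. Induction on $l$ proves the claim.

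(b) By Lemma 6, $\psi(\mathbb S)$ lies within $N^{-K-1}$ of a subspace $V$ of dimension at most $\Lambda$. The event

$$|P_V\xi|\le N^{-K-1},\qquad|P_{V^\perp}\xi|\le2\sqrt N$$

has probability at least $e^{-\Lambda}$ and implies $\|\xi\cdot\psi\|_\infty\le N^{-K}$. By (G1) with a larger power of $\log D$, imposing the bound on the tube removes at most half of this probability. The resulting event is symmetric, so (G2) applies. ∎

### D. Prior mass of an almost perfect fit

**Proposition 8.** *For fixed $0<s<\theta$ and $K\ge1$,*

$$P_N\big(\|f-1\|_A\le N^{-K}\big)\ge\exp\big(-\Lambda N^{(1-s)/(2-s)}\big).$$

*Proof.* Put $m=\lceil N^{(1-s)/(2-s)}\rceil\le\sqrt N$ and $\epsilon=m/\sqrt N$. Proposition 4(b) gives $g\in\mathcal H$ with $\|g\|_{\mathcal H}^2\le Cm$ and $|g-1|\le C\epsilon$ on $U$.

*Step 1: a target on the whole sphere.* Fix a polynomial $\chi_0:\mathbb S\to[0,1]$ that is at least $\frac23$ on $A$ and at most $\frac13$ outside $U$. Let $\chi(x)$ be the probability of a majority of heads in $\lceil C\log N\rceil$ tosses of a coin with bias $\chi_0(x)$. This is a tame polynomial. For large $C$, it is within $N^{-K-2}$ of $1$ on $A$ and of $0$ outside $U$. Define

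$$T(x)=g(x)+\chi(x)(1-g(x))-\chi(-x)(1+g(x)).$$

Then $T$ is odd and tame, $\|T-1\|_A\le N^{-K-1}$, and $\|T-g\|_\infty\le C\epsilon$.

*Step 2: the bulk.* Fix an integer $n>d(K+2)(2-s)/(1-s)$. Reserve $n$ groups of $m$ neurons in the last hidden layer. Let $\psi^{\rm b}$ be the feature map of the remaining neurons. Deleting the reserved neurons moves $\psi^L$ by at most $C\sqrt{m/N}$.

By Lemmas 5(a) and 7(a), the following holds with probability at least $\frac12$ over the unreserved hidden weights. Both $\psi^{L-1}$ and $\psi^{\rm b}$ are regular, and for the uniform measure

$$\mathsf B(\psi^{L-1},\Phi^{L-1})\le\Lambda/\sqrt N,\qquad\mathsf B(\psi^{\rm b},\Phi^L)\le C\sqrt{m/N}.$$

Condition on such weights. By (C1), there is $v$ with $|v|^2\le Cm$ and $\|v\cdot\psi^{\rm b}-g\|_2\le C\epsilon$. Let $f_{\rm b}$ be the contribution of the unreserved neurons to the output. By Lemma 7(b), with probability at least $e^{-Cm-\Lambda}$ over their readout weights, the residual $q_0=T-f_{\rm b}$ is odd and tame, with $\|q_0\|_2\le C\epsilon$.

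Linear functions belong to the kernel space of $k_{L-1}$. Hence (C1) and Lemma 6 also give, for each $w\in\mathbb S$, a vector $v_w$ with

$$|v_w|\le C,\qquad\sup_{x\in\mathbb S}|v_w\cdot\psi^{L-1}(x)-w\cdot x|\le\Lambda/\sqrt N.\tag{D1}$$

*Step 3: one group of steep neurons.* Let $q$ be odd and tame, with $\|q\|_2\le C\epsilon$. We claim that, with probability at least $e^{-\Lambda m}$ over the weights of one reserved group, its contribution $f'$ to the output is tame and satisfies

$$\|q-f'\|_\infty\le\Lambda m^{-1/d}\|q\|_2+N^{-K-1}.\tag{D2}$$

By Lemma 6, $q$ is within $N^{-K-2}$ of an odd polynomial $p$ of degree $\ell\le\Lambda$, with $\|p\|_2\le\|q\|_2$.

By the Funk–Hecke formula, the integral operator with kernel $\mathrm{sign}(w\cdot x)$ is diagonal on spherical harmonics. Its eigenvalue in odd degree $j$ has modulus at least $cj^{-d/2}$ [27, Appendix D]. Replacing the kernel by $\mathrm{erf}(Gw\cdot x)$ changes each eigenvalue by at most the $L^1$ distance between the kernels, which is at most $C/G$. With $G=C\ell^{d/2}$ we obtain

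$$p(x)=\int\mathrm{erf}(Gw\cdot x)\,\varphi(w)\,dw,\qquad\|\varphi\|_2\le\Lambda\|q\|_2.$$

Partition $\mathbb S$ into $m$ cells of equal measure and diameter at most $Cm^{-1/(d-1)}$ [28]. Choose a point $w_j$ in cell $j$, and let $c_j$ be the integral of $\varphi$ over that cell. Then $\sum|c_j|\le\|\varphi\|_2$ and $\sum c_j^2\le\|\varphi\|_2^2/m$. We impose two conditions on neuron $j$ of the group.

- Its incoming weights satisfy the event of Lemma 7(b) for $\psi^{L-1}$, with center $Gv_{w_j}$. This has probability at least $e^{-\Lambda}$.
- Its readout weight is within $N^{-K-2}$ of $\sqrt Nc_j/\sigma_L$. By (G2), this has probability at least $\exp(-CNc_j^2-\Lambda)$.

The conditions are independent. Their joint probability is at least $\exp(-\Lambda m-\Lambda N\epsilon^2/m)$, and $N\epsilon^2/m=m$. By (D1), the preactivation of neuron $j$ is within $\Lambda m^{-1/d}$ of $Gw\cdot x$ for every $w$ in cell $j$. This proves (D2). Tameness follows from Lemma 7(a).

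*Step 4: iteration.* Apply Step 3 to the $n$ independent groups in turn, each time to the current residual. The residuals stay odd and tame, with $L^2$ norm at most $C\epsilon$. By the choice of $n$, the last residual $T-f$ has supremum norm at most $CN^{-K-1}$. Multiplying the conditional probabilities proves the proposition. ∎

### E. Proof of Theorems 1 and 2

Lemma 1 gives $\theta<1$. Positivity follows from Theorem 3(a), whose proof in Appendix F does not use this appendix. We include the case $N=\infty$ by setting $\nu=\infty$ and $\gamma=1-\theta$.

#### 1. Upper bound on the free energy

Let $\mathsf K$ be the NNGP Gram matrix of the training inputs. Gaussian integration gives

$$2F_\infty=J+\log\det(1+\mathsf K/\sigma_{\rm reg}^2),\qquad J=\min_{g\in\mathcal H}\big\{\beta\|g-1\|_D^2+\|g\|_{\mathcal H}^2\big\},$$

and the minimizer is $\bar f_\infty$. Truncating the series of $k$ at degree $C\log D$ leaves a matrix of rank at most $\Lambda$ and a positive remainder of trace at most $1$. So the log determinant is at most $\Lambda$. Proposition 4(b), with $m=D^{1-s}$ and $s\uparrow\theta$, gives $J\le D^{1-\theta+o(1)}$ for every training set.

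Let $1<\nu<\infty$. With probability tending to one, $\psi^L$ is regular and $\mathsf B_{\mu_D}(\psi^L,\Phi^L)\le\Lambda/\sqrt N$. Apply (C1) to $\bar f_\infty$, and then apply Lemma 7(b) to the readout with $\sqrt\beta N^{-K}\le1$. This gives

$$F_N\le\tfrac12\big(\sqrt J+\Lambda\sqrt{JD/N}+1\big)^2+\Lambda\le F_\infty+D^{1-\theta-c}.\tag{E1}$$

For every finite $\nu$, Proposition 8 gives $F_N\le N^{(1-\theta)/(2-\theta)+o(1)}$. Combining these bounds, for every training set,

$$F_N\le D^{\gamma+o(1)}.\tag{E2}$$

#### 2. Lower bounds

Define the truncated loss $\mathcal L(f)=\int\min\{1,(f-1)^2\}\,d\mu$. For fixed $f$, independence of the samples gives

$$\mathbb E_{\rm data}\exp\big(-\tfrac\beta2\|f-1\|_D^2\big)\le e^{-cD\mathcal L(f)}.\tag{E3}$$

Let $m=D^b$ with $0<b<\nu(1-\theta)/(2-\theta)$. Choose $s>\theta$ so close to $\theta$ that $b(2-s)/(1-s)<\nu$, and take $t$ from Proposition 4(a). Suppose that

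$$g\text{ is odd and holomorphic},\quad|g|\le C\sqrt m\text{ on }\Omega_t,\quad\|f-g\|_\mu\le Cm/\sqrt N.\tag{E4}$$

Then $\|g-1\|_A\ge\epsilon$, where $\epsilon^2=cm^{-s/(1-s)}$. By Lemma 2, $|g-1|\ge\epsilon/2$ on a set of mass at least $1/\Lambda$. By Chebyshev's inequality, $|f-g|>\epsilon/4$ on a set of mass at most $Cm^2/(N\epsilon^2)\le D^{-c}$. Thus (E4) implies

$$\mathcal L(f)\ge m^{-s/(1-s)}/\Lambda.\tag{E5}$$

By Lemmas 3(a) and 5(c), (E4) holds under the coupled prior with probability at least $1-3e^{-m}$. If $b<\gamma$, we may also arrange $b<1-s$. Then (E3) and (E5) give $\mathbb E_{\rm data}e^{-F_N}\le4e^{-m}$. By Markov's inequality, $F_N\ge m/2$ with probability tending to one. Together with (E2), this proves Theorem 2(a), and also $F_\infty\doteq D^{1-\theta}$ and $J\doteq D^{1-\theta}$.

For $N=\infty$, take $f=g=\bar f_\infty$. Since $\|\bar f_\infty\|_{\mathcal H}^2\le J$, condition (E4) holds for every $b>1-\theta$. Letting $b\downarrow1-\theta$ and $s\downarrow\theta$ in (E5) gives $\mathcal E_\infty\ge D^{-\theta-o(1)}$.

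#### 3. Upper bound on the test error

Call an event *negligible* if its posterior probability is at most $\exp(-D^c)$. By (G1), $\Pi_N(\|f\|_\mu^2>Cu)\le e^{F_N-u}$ for $u\ge1$. So the fourth posterior moment of $\|f\|_\mu$ is at most $D^C$. By the Cauchy–Schwarz inequality, negligible events contribute less than any power of $D$ to the second moments below.

Put $m=D^{\gamma+\delta}$, with $\delta>0$ so small that $\gamma+\delta<\min\{1,\nu/2\}$. By (E2), events of prior probability at most $Ce^{-m}$ are negligible. By (E2), (E3) and Markov's inequality, the event $\{\mathcal L(f)>m/D\}$ is also negligible, with probability tending to one over the data. It remains to remove the truncation from the loss.

Let $N<\infty$. Apply Lemma 5(b) to the set of weights with regular $\psi^L$, and then apply Lemma 6. With prior probability at least $1-e^{-m}$, we can write $\psi^L=\mathsf p+\eta$, where $\mathsf p$ is a polynomial of degree at most $\Lambda$ and $\|\eta\|_\infty\le C\sqrt{m/N}$. By Bernstein's inequality for $\mathsf p$, the map $\eta$ is $\Lambda$-Lipschitz.

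The readout is independent of $\eta$. Use the bound $|a|\le3\sqrt N$ and a Gaussian union bound over an $N^{-2}$-net of $\mathbb S$. Outside a further event of probability $2e^{-m}$,

$$\|a\cdot\eta\|_\infty\le Cm/\sqrt N\le1.$$

The polynomial $p=a\cdot\mathsf p$ is bounded by $C\sqrt N$ on $\mathbb S$. Restricting to complexified great circles shows that it is bounded by $e^\Lambda$ on $\Omega_1$. If $\|p-1\|_A\ge4$, Lemma 2 gives $\mathcal L(f)\ge1/\Lambda>m/D$. Hence $\|f-1\|_A\le5$ outside a negligible event. For $N=\infty$, the same conclusion follows directly from Lemmas 3(a) and 2.

Outside a negligible event we therefore have $\|f-1\|_\mu^2\le25\mathcal L(f)\le25m/D$. Jensen's inequality proves Theorem 2(b), and completes the proof that $\mathcal E_\infty\doteq D^{-\theta}$.

#### 4. Mean prediction and posterior variance

Take $n=D+1$ samples. Let $\mathsf H=\mathsf K(\mathsf K+\sigma_{\rm reg}^2)^{-1}$, and let $e=(1-\mathsf H)\mathbf 1$ be the vector of training residuals. Write $J_n$ for the value of $J$ on these samples. Then

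$$\sum_ie_i=\sigma_{\rm reg}^2J_n,\qquad|e|^2\le\sigma_{\rm reg}^2J_n,\qquad\frac1{1-\mathsf H_{ii}}\le1+\frac{k(1)}{\sigma_{\rm reg}^2}.$$

The bound on the log determinant gives $\sum_i\mathsf H_{ii}^2\le\mathrm{Tr}\,\mathsf H\le\Lambda$. The leave-one-out residual at sample $i$ is $e_i/(1-\mathsf H_{ii})$. By exchangeability and the Cauchy–Schwarz inequality,

$$n\big(1-\langle y_*\bar f_\infty(x_*)\rangle\big)=\mathbb E\sum_i\frac{e_i}{1-\mathsf H_{ii}}=\sigma_{\rm reg}^2\,\mathbb EJ_n+O\big(\Lambda\sqrt{\mathbb EJ_n}\big).$$

Subsections 1 and 2 give $\mathbb EJ_n=D^{1-\theta+o(1)}$. This completes the proof of Theorem 1.

The leave-one-out posterior variance at sample $i$ is $\sigma_{\rm reg}^2\mathsf H_{ii}/(1-\mathsf H_{ii})$. The same averaging and Markov's inequality show that, with probability tending to one,

$$\int\|g-\bar f_\infty\|_\mu^2\,\Pi_\infty(dg)\le\Lambda/D.\tag{E6}$$

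#### 5. Agreement above the threshold

Let $\nu>2-\theta$, and fix a training set that satisfies (E6). Put $m=D^{1-\theta+\delta}$ and $\kappa=\sqrt{Dm/N}$. By (E1), we can choose $\delta>0$ and $0<c<1-\theta$ such that $m'=D^{1-\theta-c}$ satisfies

$$\kappa m=o(m'),\qquad F_N-F_\infty\le m'/4.$$

Use the coupling of Lemma 5(c) with $\rho=(\mu+\mu_D)/2$, and weight it by $\exp(F_N-\frac\beta2\|f-1\|_D^2)$. The marginal of $f$ becomes $\Pi_N$. By (E2), outside a negligible event,

$$\beta\|f-g\|_\rho^2\le C\kappa^2m,\qquad\beta\|f-1\|_D^2\le m.\tag{E7}$$

On (E7), $\beta\|g-1\|_D^2\le\beta\|f-1\|_D^2+C\kappa m$. So for any set $\mathcal S$, the weighted probability that (E7) holds and $g\in\mathcal S$ is at most

$$e^{C\kappa m+F_N-F_\infty}\,\Pi_\infty(\mathcal S)\le e^{m'/2}\,\Pi_\infty(\mathcal S).$$

By (E6) and (G1), the set $\mathcal S=\{\|g-\bar f_\infty\|_\mu^2>9\Lambda m'/D\}$ has $\Pi_\infty(\mathcal S)\le e^{-m'}$. Outside a negligible event, therefore,

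$$\|f-\bar f_\infty\|_\mu^2\le\frac{C\kappa^2m+\Lambda m'}{D}\le D^{-\theta-c/2}.$$

Jensen's inequality proves Theorem 2(c).

For (d), condition on hidden weights for which $\psi^L$ is regular and $\mathsf B_\rho(\psi^L,\Phi^L)\le\Lambda/\sqrt N$. These have probability tending to one. The proof of (E1) applies to each such choice of weights. By (G1), the conditional coupling satisfies $\|f-g\|_\rho\le\Lambda\sqrt{m/N}$ with probability at least $1-e^{-m}$. The argument above then applies with $\kappa=\Lambda\sqrt{D/N}$, which is polynomially small for every $\nu>1$. ∎

### F. Proof of Theorem 3

**(a)** Slit the strip $|\mathrm{Im}\,\zeta|<\tau$ along the real half-lines $|\zeta|\ge\Delta/2$. Let $h$ be the harmonic measure of the two edges of the strip, extended by zero on the slits. It is even, uniformly continuous and subharmonic on the strip.

Put $b=\tanh(\pi\Delta/4\tau)$. The conformal maps $w=\tanh(\pi\zeta/2\tau)$ and $w\mapsto\sqrt{w^2-b^2}$ give

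$$h(iy)=\frac2\pi\arctan\sqrt{\frac{b^2+\tan^2(\pi y/2\tau)}{1-b^2}}\ \ge\ \frac2\pi\arcsin b.$$

Let $x\in\mathbb S$ have distance at least $\Delta/2$ from $A\cup(-A)$. The function $\sup_nh(\zeta+2\pi n)$ is continuous, subharmonic, even and periodic. It is therefore a subharmonic function of $\cos\zeta$. It follows that

$$u_x(z)=\sup\{h(\zeta):\cos\zeta=z\cdot x\}$$

is admissible in (2).

Every path from $A$ to $-A$ contains a point $z$ whose projection $x=\mathrm{Re}\,z/|\mathrm{Re}\,z|$ has distance exactly $\Delta/2$ from $A$, and hence at least $\Delta/2$ from $-A$. At this point $z\cdot x=\cos(ir(z))$. Thus $\omega(z)\ge u_x(z)\ge\frac2\pi\arcsin b$.

**(b)** Let $x_0$ be the center of the cap containing $A$, and put $q(z)=|1-(z\cdot x_0)^2|$. Then $q\le\alpha^2$ on $A\cup(-A)$, and $q\le1+R$ on $\Omega_\tau$. So $\log(q/\alpha^2)/\log((1+R)/\alpha^2)$ is admissible. Every path from $A$ to $-A$ meets $\{\mathrm{Re}\,z\cdot x_0=0\}$, where $q\ge1$. This proves the upper bound on $1-\theta$.

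For the lower bound, restrict $\omega$ to a complexified great circle through the center of the inner cap. In the angle variable, $1-\omega$ is nonnegative and superharmonic on $|\mathrm{Im}\,\zeta|<\tau$, and it equals $1$ on $[-\alpha^2,\alpha^2]$.

Consider the Green potential, in this strip, of the uniform probability measure on that segment. It is at most $C\log(1/\alpha)$ on the segment and at least $c$ on $[0,\pi]$. By the maximum principle, $1-\omega\ge c/\log(1/\alpha)$ on $[0,\pi]$, which is a path from $A$ to $-A$.

Caps of radius near $\pi/2$ satisfy a common cone condition. For them, Lemma 1 applied along the shortest path across the gap gives $\theta\le C\sqrt\Delta\to0$.

**(c)** Put $q_l=2k_l(1)$, $b_l=q_l/(1+q_l)$ and $\hat k_l=k_l/k_l(1)$. With hidden gains $\sigma_w$, the recursion (1) becomes

$$q_{l+1}=\frac{4\sigma_w^2}{\pi}\arcsin b_l,\qquad\hat k_{l+1}=G_l\circ\hat k_l,\qquad G_l(u)=\frac{\arcsin(b_lu)}{\arcsin b_l}.$$

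By (A2), $R_L$ is the supremum of the $u\ge1$ such that $b_l\hat k_l(u)<1$ for all $l<L$. It does not depend on the readout gain.

Suppose $\sigma_w^2\le\pi/4$. The inequality $\arcsin b\le b/\sqrt{1-b^2}$ gives $q_{l+1}\le q_l/\sqrt{1+2q_l}$. Thus $q_l$ decreases and $1/q_{l+1}\ge1/q_l+c$, so that $\sum b_l^2<\infty$. Fix $u_0>1$ with $b_0u_0<1$. On $[1,u_0]$,

$$\frac{d\log G_l}{d\log u}\le(1-b_l^2u^2)^{-1/2}\le1+Cb_l^2.$$

Put $C'=\prod_l(1+Cb_l^2)$. By induction, $\hat k_l(u)\le u_0$ for all $l$ whenever $1\le u\le u_0^{1/C'}$. Hence $\tau$ is at least some $\tau_*>0$ at every depth. Lemma 1 gives $\theta_L\le\theta(\tau_*)<1$.

Suppose $\sigma_w^2>\pi/4$. The recursion for $q_l$ is increasing and has slope greater than one at zero. So $b_*=\inf_lb_l>0$, and

$$G_l'(1)=\frac{b_l}{\sqrt{1-b_l^2}\,\arcsin b_l}\ge\chi$$

for some $\chi>1$. For $1\le u<R_L$, convexity gives

$$\chi^{L-1}(u-1)\le\hat k_{L-1}(u)-1<1/b_*.$$

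Therefore $R_L-1\le C\chi^{-L}$ and $\tau\le C\chi^{-L/2}$. Part (a) implies $1-\theta_L\le\frac4\pi e^{-\pi\Delta/(4\tau)}$, which finishes the proof. ∎
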